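# Dimension-free Interpolation Bounds for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leave-one-out bounds of Zhang (2003) measure a target function $p$ by $\|p\|_{[n]}$, the largest kernel norm needed to interpolate it at $n$ points. We ask how much of this quantity can be seen on pairs of points. For the Laplace kernel on any subset of $R^d$, with $d\le\infty$, we prove that
$$\|p\|_{[n]}^2\le C\,n\sqrt{\min(d,\log n)}\;\|p\|_{[2]}^2,$$
where $C$ is an absolute constant. The order is exact for every $n$ and $d$, and the points need not be separated. Corresponding bounds hold for all Matérn kernels of smoothness less than one. We deduce that on every subset of Hilbert space, kernel ridge regression with a fixed kernel and no tuning attains the minimax risk over the matching Hölder class, up to the same logarithmic factor.

## 1 Introduction

Kernel methods are routinely applied to inputs of very high dimension, and their basic generalization bounds do not involve that dimension. These bounds do involve the norm of the target, or of an approximation to it, in the reproducing kernel Hilbert space (RKHS). When this norm is estimated from ordinary smoothness assumptions, the dimension returns. For example, a function in the RKHS of the Laplace kernel on $R^d$ must have $(d+1)/2$ square integrable derivatives.

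Zhang (2003) observed that leave-one-out analysis needs less than membership in the RKHS. It is enough to control $\|p\|_{[n]}$, the worst case cost of interpolating the target $p$ at $n$ points. He left open the behavior of this quantity for specific kernels. The difficulty is that the points may cluster at many scales and in many directions, so that the Gram matrix is arbitrarily close to singular.

In this paper, we ask whether such configurations are really expensive. The two-point norm $\|p\|_{[2]}$ is elementary: for the Laplace kernel it is equivalent to the Hölder norm of exponent $1/2$. If pairs of points did not interact, then $n$ points would cost at most a multiple of $n\|p\|_{[2]}^2$ in squared norm. How much more can they cost by acting together? We show that for the Laplace kernel the answer is a factor of order exactly $\sqrt{\min(d,\log n)}$. In particular, two points determine the cost of $n$ points almost as well in Hilbert space as on the line.

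Section 2 introduces the setting and discusses earlier work. Section 3 represents functions by operators on Gaussian feature spaces and gives the decomposition on which the analysis rests. The upper and lower bounds are in Section 4. Section 5 combines them with leave-one-out analysis for least squares regression, and Section 6 concludes.

## 2 Interpolation norms and related works

Let $E=R^d$ with Euclidean norm $|\cdot|$, where $1\le d\le\infty$ and $R^\infty$ means $\ell_2$. Write $G_t(x,y)=e^{-t|x-y|^2}$. We fix $0<\nu<1$ and consider kernels
$$K(x,y)=\int_0^\infty G_t(x,y)\,w(t)\,dt,\qquad c_1t^{-1-\nu}\le w(t)\le c_2t^{-1-\nu}\quad(t\ge1),\tag{1}$$
where $w$ is a probability density and $c_1>0$. The choice $w(t)=t^{-1-\nu}e^{-1/(4t)}/(4^\nu\Gamma(\nu))$ gives the Matérn kernel of smoothness $\nu$. For $\nu=1/2$ this is the Laplace kernel $e^{-|x-y|}$.

Throughout, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\nu,c_1,c_2$. For $n\ge2$ we set
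$$d_n=\min(d,\log_2n).$$

Let $H$ be the RKHS of $K$, with norm $\|\cdot\|$. Consider an arbitrary nonempty set $\Omega\subset E$ and a function $p:\Omega\to R$. For a finite set $X\subset\Omega$ with Gram matrix $K_X$, define
$$\|p(X)\|^2=\min\{\|f\|^2:f=p\text{ on }X\}=p(X)^TK_X^{-1}p(X),\qquad \|p\|_{[n]}=\sup_{|X|\le n}\|p(X)\|.$$
We also use the Hölder norm, taken over the domain of the function:
$$\|p\|_{C^\nu}=\sup_x|p(x)|+\sup_{x\ne y}\frac{|p(x)-p(y)|}{|x-y|^\nu}.$$
A function on a subset of $E$ extends to $E$ with the same Hölder norm, by the formula of McShane (1934) followed by truncation.

Direct integration of (1) gives
$$\int_0^\infty\min(1,tu)\,w(t)\,dt\asymp\min(1,u^\nu)\qquad(u>0),\tag{2}$$
so that $1-K(x,y)\asymp\min(1,|x-y|^{2\nu})$. For $X=\{x,y\}$ we have
$$\|p(X)\|^2=\frac{(p(x)+p(y))^2}{2(1+K(x,y))}+\frac{(p(x)-p(y))^2}{2(1-K(x,y))}.$$
It follows that
$$\|p\|_{[2]}\asymp\|p\|_{C^\nu}.\tag{3}$$

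For larger sets, the standard approach is to bound $K_X^{-1}$ in terms of the smallest distance between two points (Narcowich and Ward, 1991; Ball, 1992). This is the route suggested by Zhang (2003). The resulting bounds become infinite when one takes the supremum over $X$.

Sharper estimates are available for targets in a Sobolev space larger than $H$ (Narcowich et al., 2006). Karvonen et al. (2020) use such estimates to study $\|p(X)\|^2/n$, which is the maximum likelihood estimate of the variance of a Gaussian process. Recent inverse estimates appear in Sun and Ling (2025) and Wenzel (2026). These results involve the separation distance or assume quasi-uniform points, and their constants depend on $d$. For Sobolev spaces of integer order, Fefferman et al. (2014) determine the interpolation norm on an arbitrary finite set, again up to constants depending on $d$. We know of no earlier bound for Hölder targets that is free of both the separation and the dimension.

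Our starting point comes from matrix analysis. Vybíral (2020) showed that the entrywise square of an $n\times n$ correlation matrix dominates $1/n$ times the all-ones matrix, and Khare (2021) extended this to products of different matrices. In our notation, Vybíral's theorem says that $\|1\|_{[n]}^2\le n$ for the square of any kernel with unit diagonal. The same rank argument handles any function that lives at a single scale.

A Hölder function has components at infinitely many scales, however, and the rank argument charges order $n$ for each of them. Our main task is to make the total charge of order $n$.

## 3 Operator representation and a decomposition across scales

### 3.1 Symbols of operators

A *feature map at scale $t$* is a map $\phi$ from $E$ to a real Hilbert space such that $\langle\phi(x),\phi(y)\rangle=G_t(x,y)$. The tensor product of feature maps at scales $s$ and $t$ is a feature map at scale $s+t$. The following notion is due to Berezin (1972).

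**Definition 3.1** *Let $\phi$ be a feature map at scale $t$. The symbol of a bounded self-adjoint operator $T$ is the function $r(x)=\langle\phi(x),T\phi(x)\rangle$. We denote by $[r]_t$ the least operator norm $\|T\|_{op}$ among operators with symbol $r$.*

The minimum is attained by weak compactness. It does not depend on the choice of $\phi$, because $T$ can be compressed to the closed span of $\phi(E)$, and any two such spans are isometric. Replacing $T$ by $T\otimes I$ shows that $[r]_t$ is nonincreasing in $t$. Since $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(y)\|^2\le2t|x-y|^2$, we have
$$|r(x)|\le[r]_t,\qquad|r(x)-r(y)|\le2[r]_t\min(1,\sqrt{2t}\,|x-y|).\tag{4}$$

For a finitely supported signed measure $\mu=\sum_ia_i\delta_{z_i}$, write
$$\mu(r)=\sum_ia_ir(z_i),\qquad K(\mu)=\sum_{i,k}a_ia_kK(z_i,z_k),$$
and similarly for other kernels. The operator $\sum_ia_i\phi(z_i)\phi(z_i)^*$ has squared Hilbert–Schmidt norm $G_{2t}(\mu)$. Therefore the symbol $r$ of $T$ satisfies
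$$|\mu(r)|\le\|T\|_{HS}\,G_{2t}(\mu)^{1/2}.\tag{5}$$

Suppose that $|X|\le n$, and let $P$ be the orthogonal projection onto the span of $\phi(X)$. The symbols of $T$ and $PTP$ agree on $X$, and
$$\|PTP\|_{HS}^2\le n\|T\|_{op}^2.\tag{6}$$
Inequalities (5) and (6) are the rank argument of Vybíral (2020) and Khare (2021).

For the rest of this section, fix a nonempty set $X\subset E$ with at most $n$ points, where $n\ge2$. Fix also $\theta\in[1,2]$, and let $t_j=\theta2^j$.

**Lemma 3.1** *Let $p:X\to R$ satisfy $\|p\|_{C^\nu}\le1$. Then $p=\sum_{j\ge0}r_j$ on $X$, where $[r_j]_{t_j}\le d_n^{\nu/2}2^{-j\nu/2}$.*

*Proof.* Let $E_0$ be the span of $X$, and let $\Pi$ be the orthogonal projection onto it. Define a seminorm on $E_0$ by
$$|z|_X=\max_{x\ne y\in X}\frac{|\langle z,x-y\rangle|}{|x-y|},$$
with $|z|_X=0$ if $X$ is a single point. Note that $|x-y|_X=|x-y|$ for $x,y\in X$. Let $u(z)$ be the truncation to $[-1,1]$ of $\min_{x\in X}(p(x)+|z-x|_X^\nu)$. Then $u=p$ on $X$, and $|u(z)-u(z')|\le|z-z'|_X^\nu$.

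Let $g$ be a standard Gaussian vector in $E_0$. The variable $|g|_X$ is at most $|g|$, and it is a maximum of fewer than $n^2$ standard normal variables. Hence
$$\mathbb E|g|_X\le\min(\sqrt d,2\sqrt{\ln n})\le2\sqrt{d_n}.$$

For a bounded continuous function $v$ on $E_0$, define $S_tv(x)=\mathbb E\,v(\Pi x+g/\sqrt{8t})$. Let $\psi(x)\in L_2(E_0)$ be the square root of the density of $\Pi x+g/\sqrt{8t}$. Then $\langle\psi(x),\psi(y)\rangle=G_t(\Pi x,\Pi y)$. If $\phi$ is a feature map at scale $t$, then so is $\psi(x)\otimes\phi(x-\Pi x)$. For this feature map, $S_tv$ is the symbol of multiplication by $v$ in the first factor. Thus $[S_tv]_t\le\sup|v|$.

By Jensen's inequality,
$$\sup_{E_0}|u-S_{t_j}u|\le\left(2\sqrt{d_n}/\sqrt{8t_j}\right)^\nu\le d_n^{\nu/2}2^{-j\nu/2}.$$
Take $r_0=S_{t_0}u$, and for $j\ge1$ take
$$r_j=S_{t_j}u-S_{t_{j-1}}u=S_{t_j}(u-S_{t_j}u).$$
These functions satisfy the stated bounds, and their partial sums converge to $p$ on $X$. □

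This is the only step of the upper bound in which $d_n$ enters.

### 3.2 Moving a symbol between scales

Fix an integer $L\ge1$. The next lemma shows that a symbol with small values on $X$ can be represented by small operators at finer scales. The proof adapts a telescoping argument used by Nacu and Peres (2005) to simulate one coin with another. It is given in Appendix A.

**Lemma 3.2** *Assume that $[r]_t\le1$, and that $|r|\le2^{-L/2}$ on $X$. Then $r=\sum_{k\ge L}q_k$ on $X$, where $[q_k]_{2^kt}\le2^{-(k-1)/2}$.*

We now state the main lemma. It replaces the number $n$ in (6) by numbers $n_j$ whose sum over all scales is of order $n$. The price is two remainders: one lives at a coarser scale, and the other is small on $X$. The proof is given in Appendix B.

**Lemma 3.3** *There are numbers $n_j\ge0$, with $\sum_{j\ge0}n_j\le(3L+2)n$, such that the following holds for every $j\ge0$. If $[r]_{t_j}\le1$, then $r=f+r'+r''$ on $X$, where:*

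- *$f$ is the symbol at scale $t_{j+1}$ of an operator $B$ with $\|B\|_{op}\le2$ and $\|B\|_{HS}^2\le32n_j$.*
- *$[r']_{t_{j-L}}\le1$, and $r'=0$ if $j<L$.*
- *$[r'']_{t_{j+1}}\le4$, and $|r''|\le4\cdot2^{-L/2}$ on $X$.*

The sum is small because each point has a single transition scale. Well below it, the feature vector of the point nearly lies in the span of earlier feature vectors. Well above it, the vector is nearly orthogonal to that span. The transition occupies a bounded number of dyadic scales, whatever the dimension.

## 4 Interpolation bounds for Hölder functions

The following theorem gives an interpolant of small RKHS norm. It also controls the Hölder norm of the interpolant, which we need in Section 5.

**Theorem 4.1** *Let $X\subset E$ have at most $n$ points, where $n\ge2$, and let $p:X\to R$. There is a function $f\in H$ such that $f=p$ on $X$, and*
$$\|f\|^2\le C\,n\,d_n^\nu\,\|p\|_{C^\nu}^2,\qquad\|f\|_{C^\nu}^2\le C\,d_n^\nu\,\|p\|_{C^\nu}^2.$$

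*Proof.* Assume that $\|p\|_{C^\nu}=1$. Since $0<\nu<1$, we can choose $L$, depending only on $\nu$, such that
$$2^{-L\nu/2}+8\sum_{l>L}2^{-l(1-\nu)/2}\le\frac12.\tag{7}$$
Fix $\theta\in[1,2]$, and consider the kernel $K_\theta=\sum_{j\ge0}2^{-j\nu}G_{t_{j+2}}$. Say that a function on $X$ has *size at most $A$* if it equals $\sum_{j\ge0}r_j$ on $X$, with $[r_j]_{t_j}\le A2^{-j\nu/2}$.

Given such a function, apply Lemma 3.3 to each $r_j$ after normalization. We obtain $r_j=f_j+r_j'+r_j''$ on $X$. Let $f=\sum_jf_j$. By (5) and the Cauchy–Schwarz inequality, every finitely supported $\mu$ satisfies
$$|\mu(f)|\le A\sum_j\sqrt{32n_j}\;2^{-j\nu/2}G_{t_{j+2}}(\mu)^{1/2}\le CA\sqrt n\,K_\theta(\mu)^{1/2}.\tag{8}$$
By (4), we have $\sup|f|\le CA$, and
$$|f(x)-f(y)|\le CA\sum_j2^{-j\nu/2}\min(1,2^{j/2}|x-y|)\le CA|x-y|^\nu.\tag{9}$$

Next consider the remainder $\sum_j(r_j'+r_j'')$. Lemma 3.2 writes $r_j''$ on $X$ as a sum of symbols at the scales $t_{j+l}$, $l>L$, with norms at most $8\cdot2^{-l/2}A2^{-j\nu/2}$. All series converge absolutely by (4), so we may collect terms by scale. The terms at scale $t_i$ are $r_{i+L}'$ and one piece of each $r_{i-l}''$ with $L<l\le i$. By (7), their norms sum to at most
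$$A2^{-(i+L)\nu/2}+8A\sum_{l>L}2^{-l/2}2^{-(i-l)\nu/2}\le\frac A2\,2^{-i\nu/2}.$$
Thus the remainder has size at most $A/2$.

By Lemma 3.1, $p$ has size at most $d_n^{\nu/2}$. Apply the construction to $p$, then to its remainder, and so on. The remainders tend to zero on $X$, and the bounds (8) and (9) form geometric series. Summing the functions obtained, we get a function $f^\theta$ on $E$ such that
$$f^\theta=p\text{ on }X,\qquad\|f^\theta\|_{C^\nu}\le C_1d_n^{\nu/2},\qquad|\mu(f^\theta)|^2\le C_2\,n\,d_n^\nu K_\theta(\mu)\quad\text{for all }\mu.\tag{10}$$

It remains to pass from $K_\theta$ to $K$. By (1),
$$\int_1^2K_\theta(\mu)\,d\theta=\sum_{j\ge0}2^{-j\nu-j-2}\int_{2^{j+2}}^{2^{j+3}}G_t(\mu)\,dt\le C_3K(\mu).\tag{11}$$
Let $\mathcal C$ be the set of functions on $E$ that satisfy the first two conditions in (10). Let $\mathcal B$ be the closed ball of radius $R=(C_2C_3nd_n^\nu)^{1/2}$ in $H$. Both sets are convex. In the topology of pointwise convergence, $\mathcal C$ is closed and $\mathcal B$ is compact.

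If they were disjoint, the Hahn–Banach theorem would give a finitely supported $\mu$ with $\mu(f)>R\,K(\mu)^{1/2}$ for all $f\in\mathcal C$. By (11), some $\theta$ satisfies $K_\theta(\mu)\le C_3K(\mu)$. For this $\theta$, the function $f^\theta\in\mathcal C$ would violate (10). Hence the two sets intersect, which proves the theorem. □

The factor $d_n^\nu$ cannot be reduced. The proof of the following lower bound is in Appendix C.

**Theorem 4.2** *Assume that $\Omega$ has nonempty interior in $E$. For every $n\ge2$, there is a function $p$ on $\Omega$ with $\|p\|_{C^\nu}\le1$ and $\|p\|_{[n]}^2\ge c\,n\,d_n^\nu$.*

Together with (3), the two theorems answer the question of Section 1.

**Corollary 4.1** *For every $\Omega\subset E$, every $p:\Omega\to R$ and every $n\ge2$, we have $\|p\|_{[n]}^2\le Cnd_n^\nu\|p\|_{[2]}^2$. If $\Omega$ has nonempty interior, then*
$$\sup_{0<\|p\|_{[2]}<\infty}\frac{\|p\|_{[n]}^2}{\|p\|_{[2]}^2}\asymp n\,\min(d,\log_2n)^\nu.$$

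We can also estimate the interpolation norm of each individual function from both sides. The lower bound uses the orthogonality argument familiar from greedy interpolation (see Wenzel et al., 2023).

**Corollary 4.2** *Let $J_n(p)=\inf_{f\in H}\left[\|f\|^2+n\|p-f\|_{[2]}^2\right]$. For every $\Omega$, every $p:\Omega\to R$ and every $n\ge2$,*
$$\tfrac14J_n(p)\le\|p\|_{[n]}^2\le C\,d_n^\nu J_n(p).$$

*Proof.* The upper bound follows from $\|p\|_{[n]}\le\|f\|+\|p-f\|_{[n]}$ and Corollary 4.1.

For the lower bound, assume that $\|p\|_{[n]}<\infty$. Let $m=\lfloor n/2\rfloor$ and $\delta>0$. Start with $X_0=\emptyset$, and let $f_i$ be the minimum norm interpolant of $p$ on $X_i$. Choose a set $Y_i$ of at most two points with
$$\|(p-f_i)(Y_i)\|^2\ge\|p-f_i\|_{[2]}^2-\delta,$$
and set $X_{i+1}=X_i\cup Y_i$. The function $f_{i+1}-f_i$ vanishes on $X_i$, so it is orthogonal to $f_i$. It also interpolates $p-f_i$ on $Y_i$. Therefore
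$$\sum_{i<m}\left(\|p-f_i\|_{[2]}^2-\delta\right)\le\|f_m\|^2\le\|p\|_{[n]}^2.$$
Some $i<m$ thus satisfies $\|p-f_i\|_{[2]}^2\le\|p\|_{[n]}^2/m+\delta$. Now use $\|f_i\|\le\|p\|_{[n]}$ and $n\le3m$, and let $\delta\to0$. □

For finite $d$, this determines the growth of $\|p\|_{[n]}$ up to a factor independent of $n$. In particular, the noise-free risk bound $O(\|p\|_{[n]}^2/n)$ that follows from Zhang (2003) tends to zero exactly when $p$ lies in the closure of $H$ under the Hölder norm on $\Omega$.

It is useful to compare Theorem 4.1 with the bounds through $K_X^{-1}$ discussed in Section 2. Consider labels $y_i=\pm1$, and suppose that points with *different* labels are at distance at least $\delta$, where $\delta\le1$. For the Laplace kernel we obtain
$$y^TK_X^{-1}y\le C\,n\sqrt{d_n}/\delta.$$
Points with the same label may be arbitrarily close, so $K_X^{-1}$ itself may be arbitrarily large.

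The upper bounds also cover a family of dot product kernels. On the unit sphere, $G_t(x,y)=e^{-2t}\sum_m(2t)^m\langle x,y\rangle^m/m!$. Hence (1) is a power series in $\langle x,y\rangle$ with coefficients of order $(1+m)^{-1-\nu}$. Any kernel with coefficients of this order has an equivalent norm, with constants independent of $d$. Chen and Xu (2021) use such a comparison of coefficients to relate ReLU neural tangent kernels to the Laplace kernel.

## 5 Leave-one-out analysis for regression on arbitrary input sets

Let $N(\epsilon)$ be the smallest number of closed balls of radius $\epsilon$, centered in $\Omega$, that cover $\Omega$. Theorem 4.1 gives an approximation bound in terms of this quantity.

**Lemma 5.1** *Let $p:\Omega\to R$ satisfy $\|p\|_{C^\nu}\le A$. If $n\ge2$ and $N(\epsilon)\le n$, then there is $f\in H$ such that*
$$\|f\|^2\le CA^2d_n^\nu N(\epsilon),\qquad\sup_\Omega|f-p|^2\le CA^2d_n^\nu\epsilon^{2\nu}.$$

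*Proof.* Apply Theorem 4.1 to the centers of a smallest cover, with $\max(2,N(\epsilon))$ in place of $n$. The function $f-p$ vanishes at the centers, and its Hölder norm on $\Omega$ is at most $CAd_n^{\nu/2}$. □

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of a pair $(x,y)$ with $x\in\Omega$. Consider the estimator
$$\hat p=\arg\min_{f\in H}\left[\sum_{i=1}^n(f(x_i)-y_i)^2+\|f\|^2\right].\tag{12}$$
Neither the kernel nor the regularization is adapted to $\Omega$ or to the data. Define
$$R_n(\Omega)=\min\left\{1,\ \inf_{\epsilon>0}\left[\epsilon^{2\nu}+\frac{N(\epsilon)}n\right]\right\}.$$

**Theorem 5.1** *Let $p(x)=\mathbb E(y|x)$. Assume that $\|p\|_{C^\nu}\le A$ and $\mathrm{Var}(y|x)\le\sigma^2$. Then for $n\ge2$,*
$$\mathbb E(\hat p(x)-p(x))^2\le C\,(A^2d_n^\nu+\sigma^2)\,R_n(\Omega),$$
*where the expectation is over the training data and an independent input $x$.*

*Proof.* We have $\hat p(x)=\sum_i\beta_i(x)y_i$, where $\beta(x)\in R^n$ minimizes
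$$\Big\|K(x,\cdot)-\sum_i\beta_iK(x_i,\cdot)\Big\|^2+|\beta|^2.\tag{13}$$
Let $\bar p$ be the solution of (12) with the noise-free outputs $p(x_i)$. Conditioning on the inputs gives
$$\mathbb E(\hat p(x)-p(x))^2\le\mathbb E(\bar p(x)-p(x))^2+\sigma^2\,\mathbb E|\beta(x)|^2.$$

For the first term we use Lemma 3.1 of Zhang (2003). It states that deleting the $k$-th datum changes the solution $\sum_i\alpha_iK(x_i,\cdot)$ by at most $|\alpha_k|K(x_k,x_k)^{1/2}$ in norm. In (12), $\alpha_k$ is the $k$-th training residual, and $K(x_k,x_k)=1$. Each leave-one-out residual is therefore at most twice the training residual in absolute value. Applying this to $n+1$ noise-free samples and taking expectations, we obtain
$$\mathbb E(\bar p(x)-p(x))^2\le4\inf_{f\in H}\left[\mathbb E(f(x)-p(x))^2+\frac{\|f\|^2}{n+1}\right].$$
By Lemma 5.1, or by the choice $f=0$ when $R_n(\Omega)=1$, this is at most $CA^2d_n^\nu R_n(\Omega)$.

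For the second term, taking $\beta=0$ in (13) shows that $|\beta(x)|^2\le1$. If $N(\epsilon)$ is finite, partition $\Omega$ into $N(\epsilon)$ cells of diameter at most $2\epsilon$. Let $m$ be the number of training inputs in the cell of $x$. When $m\ge1$, giving each of them weight $1/m$ in (13) yields $|\beta(x)|^2\le C\epsilon^{2\nu}+1/m$. In all cases,
$$|\beta(x)|^2\le C\epsilon^{2\nu}+\frac2{m+1}.$$
For a cell of probability $q>0$, the binomial distribution gives $\mathbb E\,(m+1)^{-1}\le1/((n+1)q)$. Summing over cells, we get $\mathbb E|\beta(x)|^2\le C\epsilon^{2\nu}+2N(\epsilon)/n$. □

A standard argument shows that no estimator improves on the order $R_n(\Omega)$.

**Proposition 5.1** *For every nonempty $\Omega$ and every $n\ge2$, there is an input distribution on $\Omega$ with the following property. Under standard Gaussian noise, every estimator has expected squared error at least $R_n(\Omega)/54$ for some $p$ with $\|p\|_{C^\nu}\le1$.*

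*Proof.* Define $\epsilon$ by $\epsilon^{2\nu}=R_n(\Omega)/2$. Then $N(\epsilon)\ge n\epsilon^{2\nu}$, so $\Omega$ contains $m=\lceil n\epsilon^{2\nu}\rceil$ points at mutual distances greater than $\epsilon$. Take the uniform distribution on them. Every assignment of the values $\pm\epsilon^\nu/3$ to these points extends to a function with Hölder norm at most one.

If two assignments differ in one sign, then the laws of the sample have Kullback–Leibler divergence $2n\epsilon^{2\nu}/(9m)\le2/9$. Their total variation distance is thus at most $1/3$. Under uniformly random signs, any procedure therefore gets each sign wrong with probability at least $1/3$. Each wrong sign adds at least $\epsilon^{2\nu}/(9m)$ to the squared error, so the average risk is at least $\epsilon^{2\nu}/27$. □

Thus (12) is minimax over the Hölder ball up to the factor $Cd_n^\nu$, on all input sets at once. For example, suppose that $N(\epsilon)\le B\epsilon^{-k}$ for $\epsilon\le1$, and that $A,\sigma\le1$. For the Laplace kernel we obtain
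$$\mathbb E(\hat p(x)-p(x))^2\le C\sqrt{\min(d,\log_2n)}\;(B/n)^{1/(k+1)},$$
with an absolute constant $C$.

Bounds that depend only on covering numbers are classical for nearest neighbor methods (Kulkarni and Posner, 1995). For kernel machines, Hamm and Steinwart (2021) obtain rates whose exponent is governed by the box-counting dimension of the inputs, using Gaussian kernels with a tuned width. Their theory covers higher smoothness than ours. However, their constants and powers of $\log n$ depend on the ambient dimension, which must be finite. Theorem 5.1 remains informative when $d$ exceeds $n$, and when the inputs are themselves functions.

## 6 Summary

For the kernels in (1), we showed that the largest ratio $\|p\|_{[n]}^2/\|p\|_{[2]}^2$ has order $n\min(d,\log n)^\nu$. The proof uses tensor products of feature vectors in place of a partition of the input space, which is why neither clustering nor dimension affects the constants. Combined with leave-one-out analysis, it gives nearly minimax regression bounds on every subset of Hilbert space.

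Some restriction on the smoothness of the kernel is necessary. For the Gaussian kernel on the line, $p(x)=\min(1,|x|)$ has a finite two-point norm. Its three-point norm is infinite, since the second difference at the origin with step $\epsilon$ is a functional of norm $O(\epsilon^2)$ that takes the value $2\epsilon$ on $p$.

We do not know whether a fixed number of points controls $\|p\|_{[n]}$ in a dimension-free way for Matérn kernels with $\nu\ge1$. We also do not know whether the factor $d_n^\nu$, which is necessary for interpolation, is necessary in Theorem 5.1.

## A Proof of Lemma 3.2

Let $r$ be the symbol of $T$ at scale $t$, with $\|T\|_{op}\le1$. The spectral measure of $T$ at the unit vector $\phi(x)$ is a probability measure $\rho_x$ on $[-1,1]$ with mean $r(x)$. Let $\xi_1,\xi_2,\ldots$ be independent with law $\rho_x$, and write $\mathbb E_x$ for the corresponding expectation.

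On the $m$-fold tensor product of the feature space, let $T_i$ act as $T$ in the $i$-th factor. These operators commute, and their joint spectral measure at $\phi(x)^{\otimes m}$ is $\rho_x^{\otimes m}$. For a continuous function $F$ on $[-1,1]^m$, the symbol of $F(T_1,\ldots,T_m)$ is therefore $\mathbb E_xF(\xi_1,\ldots,\xi_m)$. It follows that
$$\big[x\mapsto\mathbb E_xF(\xi_1,\ldots,\xi_m)\big]_{mt}\le\sup|F|.\tag{14}$$

Let $\chi$ denote truncation to $[-2^{-L/2},2^{-L/2}]$, and put
$$Q_m(x)=\mathbb E_x\,\chi\Big(\frac1m\sum_{i=1}^m\xi_i\Big).$$
By (14), $[Q_m]_{mt}\le2^{-L/2}$. By the law of large numbers, $Q_m(x)\to\chi(r(x))$, and this limit equals $r(x)$ on $X$.

Let $b_1,\ldots,b_m$ be independent and uniform on $\{0,1\}$. Then $Q_{2m}(x)-Q_m(x)=\mathbb E_xF(\xi_1,\ldots,\xi_{2m})$, where
$$F(\xi)=\chi\Big(\frac1{2m}\sum_{i=1}^{2m}\xi_i\Big)-\mathbb E_b\,\chi\Big(\frac1m\sum_{i=1}^m\xi_{2i-b_i}\Big).$$
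For every fixed $\xi\in[-1,1]^{2m}$, the second average has mean equal to the first, and variance at most $1/m$. Since $\chi$ is 1-Lipschitz, $|F|\le m^{-1/2}$. Hence (14) gives $[Q_{2m}-Q_m]_{2mt}\le m^{-1/2}$.

The lemma follows with $q_L=Q_{2^L}$, and $q_k=Q_{2^k}-Q_{2^{k-1}}$ for $k>L$. □

## B Proof of Lemma 3.3

For $j<L$, set $n_j=n$ and $r'=r''=0$. Since $[r]_{t_{j+1}}\le1$, the claim follows from (6). It remains to treat $j\ge L$.

We first order the points. For a finite set $Y$, let $\pi_t(x,Y)$ be the squared norm of the projection of $\phi(x)$ onto the span of $\phi(Y)$, where $\phi$ is a feature map at scale $t$. If $\phi$ and $\phi'$ have scales $s$ and $t$, then the vectors $\phi(y)\otimes\phi'(y)$, $y\in Y$, lie in $\mathrm{span}\,\phi(Y)\otimes\mathrm{span}\,\phi'(Y)$. Projecting onto this larger space gives
$$\pi_{s+t}(x,Y)\le\pi_s(x,Y)\,\pi_t(x,Y).\tag{15}$$
This inequality is closely related to the determinant inequalities of Oppenheim (1930). It shows that $\pi_t$ is nonincreasing in $t$. If $x\notin Y$, then $\pi_t(x,Y)<1$ by strict positive definiteness, so (15) also shows that $\pi_t(x,Y)\to0$ as $t\to\infty$.

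Select points of $X$ in stages $k=0,1,2,\ldots$, by a variant of the greedy rule of De Marchi et al. (2005). Let $Y$ be the set selected so far. During stage $k$, as long as some $x\in X$ has $\pi_{t_k}(x,Y)\le1/2$, add one such point to $Y$. Every point is eventually selected.

Let $x_1,x_2,\ldots$ be the resulting order, and let $k_i$ be the stage at which $x_i$ is selected. Put
$$Y_k=\{x_i:k_i\le k\},\qquad\pi_t(i)=\pi_t(x_i,\{x_1,\ldots,x_{i-1}\}).$$
The selection rule and (15) imply
$$\pi_{t_k}(i)\le2^{-2^{k-k_i}}\qquad(k\ge k_i).\tag{16}$$
At the end of stage $k+L$, every $x\in X$ satisfies $\pi_{t_{k+L}}(x,Y_{k+L})>1/2$. Using (15) again,
$$\pi_{t_k}(x,Y_{k+L})\ge2^{-2^{-L}}\ge1-2^{-L}\qquad(x\in X).\tag{17}$$

For $j\ge L$, define
$$n_j=\sum_{i:\,k_i\le j+1+L}\pi_{t_{j-L}}(i).$$
Fix $i$. There are at most $2L+1$ values of $j$ with $j-L<k_i\le j+1+L$, and each contributes at most one. By (16), the values of $j$ with $k_i\le j-L$ contribute at most $\sum_{l\ge0}2^{-2^l}<1$ in total. Including the indices $j<L$, we obtain $\sum_jn_j\le(3L+2)n$.

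We now construct the decomposition. Fix $j\ge L$, and write
$$s=t_{j-L},\qquad b=2^{L+1},\qquad Y_{j+1+L}=\{x_1,\ldots,x_m\}.$$
Let $\phi:E\to\mathcal F$ be a feature map at scale $s$. Then $\phi^{\otimes a}$ has scale $as$. In particular, $a=b/2$ corresponds to $t_j$, and $a=b$ corresponds to $t_{j+1}$.

Let $e_1^a,\ldots,e_m^a$ be the Gram–Schmidt orthonormalization of $\phi(x_1)^{\otimes a},\ldots,\phi(x_m)^{\otimes a}$. For $1\le a<b$, the vector $e_i^a\otimes e_i^{b-a}$ is orthogonal to $\phi(x_l)^{\otimes b}$ whenever $l<i$. Consequently,
$$\langle e_i^b,\,e_i^a\otimes e_i^{b-a}\rangle=\left[\frac{(1-\pi_{as}(i))(1-\pi_{(b-a)s}(i))}{1-\pi_{bs}(i)}\right]^{1/2}\ge1-\pi_s(i).$$
Define isometries $V,V_a:R^m\to\mathcal F^{\otimes b}$ that send the $i$-th coordinate vector to $e_i^b$ and to $e_i^a\otimes e_i^{b-a}$, respectively. The last inequality gives $\|V-V_a\|_{HS}^2\le2n_j$.

Let $U$ be an operator on $\mathcal F^{\otimes a}$ with $\|U\|_{op}\le1$. The matrix $V_a^*(U\otimes I)V_a$ is diagonal, because the vectors $e_i^{b-a}$ are orthonormal. Its entries are $\langle e_i^a,Ue_i^a\rangle$. Replacing $V_a$ by $V$ on each side in turn, we get
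$$\big\|V^*(U\otimes I)V-\mathrm{diag}\big(\langle e_i^a,Ue_i^a\rangle\big)\big\|_{HS}\le2\sqrt{2n_j}.\tag{18}$$

Let $r$ be the symbol of an operator $T$ on $\mathcal F^{\otimes b/2}$, with $\|T\|_{op}\le1$. Define an operator on $\mathcal F$ by
$$T'=\sum_{i=1}^m\langle e_i^{b/2},Te_i^{b/2}\rangle\;e_i^1(e_i^1)^*,$$
and let $r'$ be its symbol. Then $[r']_s\le\|T'\|_{op}\le1$.

On $\mathcal F^{\otimes b}$, put $Z=T\otimes I-T'\otimes I$, where each identity acts on the remaining factors. The symbol of $Z$ is $r-r'$, and $\|Z\|_{op}\le2$. Apply (18) to $T$ with $a=b/2$, and to $T'$ with $a=1$. The two diagonal matrices coincide, so
$$\|V^*ZV\|_{HS}\le4\sqrt{2n_j}.$$

Let $P=VV^*$ and $B=PZP$. Let $f$ and $r''$ be the symbols of $B$ and $Z-B$. Then $r=f+r'+r''$, and
$$\|B\|_{op}\le2,\qquad\|B\|_{HS}^2\le32n_j,\qquad[r'']_{t_{j+1}}\le4.$$
Finally, let $x\in X$ and $\Phi=\phi(x)^{\otimes b}$. By (17) with $k=j+1$, we have $\|\Phi-P\Phi\|\le2^{-L/2}$. Hence
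$$|r''(x)|=|\langle\Phi,Z\Phi\rangle-\langle P\Phi,ZP\Phi\rangle|\le2\|Z\|_{op}\|\Phi-P\Phi\|\le4\cdot2^{-L/2}.$$
This proves the lemma. □

## C Proof of Theorem 4.2

For $n<4$, take $p=1$. Otherwise let $k=\min(d,\lfloor\log_4n\rfloor)$, so that $k\ge d_n/4$. Let $0<a\le1$. By comparing volumes, the ball of radius $a$ about the origin in $R^k\subset E$ contains a set $Y$ of $4^k$ points at mutual distances at least $a/4$.

Draw $t$ from the density $w$, and then draw $\omega$ from $N(0,2tI_k)$. The random variables $\Psi(x)=e^{i\langle\omega,x\rangle}$, $x\in Y$, have Gram matrix $K_Y$ in $L_2$. Define
$$\Psi_0(x)=\mathbf 1(4eta^2\le k)\sum_{l<k}\frac{(i\langle\omega,x\rangle)^l}{l!}.$$
This is a polynomial in $x$ of degree less than $k$, with coefficients in $L_2$. Its values lie in a subspace of dimension at most $\binom{2k-1}{k}\le4^k/2$.

Given $t$, the mean square of the Taylor remainder is at most
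$$\frac{(2ta^2)^k(2k-1)!!}{(k!)^2}\le\frac{(4ta^2)^k}{k!}\le\left(\frac{4eta^2}k\right)^k.$$
By (2), every $x\in Y$ therefore satisfies
$$\|\Psi(x)-\Psi_0(x)\|_{L_2}^2\le\int_0^\infty\min\left(1,\frac{4eta^2}k\right)w(t)\,dt\le C(a^2/k)^\nu=:\eta.$$
By the Eckart–Young theorem, the smallest $4^k/2$ eigenvalues of $K_Y$ have sum at most $4^k\eta$. The inequality between arithmetic and harmonic means then gives $\mathrm{tr}\,K_Y^{-1}\ge4^k/(4\eta)$.

Let $X$ consist of $\lfloor n/4^k\rfloor$ translates of $Y$, with centers at least $3a$ apart. Choose $a$ small enough that $X$ can be placed inside $\Omega$. Then $n/2\le|X|\le n$, and the points of $X$ are at mutual distances at least $a/4$.

A diagonal entry of an inverse Gram matrix is the reciprocal of the squared distance from one feature vector to the span of the others. It can only increase when points are added. Hence $\mathrm{tr}\,K_X^{-1}\ge n/(8\eta)$.

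Assign independent, equally likely values $\pm a^\nu$ to the points of $X$. The expectation of $\|p(X)\|^2$ is
$$a^{2\nu}\,\mathrm{tr}\,K_X^{-1}\ge c\,n\,k^\nu,$$
so some assignment attains at least this value. Its Hölder norm is at most $1+2\cdot4^\nu\le9$. Extending it to $\Omega$ and dividing by $9$ completes the proof. □

## References

Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 68:74–82.

Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR Izvestija*, 6:1117–1151.

Chen, L. and Xu, S. (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. In *International Conference on Learning Representations*.

De Marchi, S., Schaback, R., and Wendland, H. (2005). Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.*, 23:317–330.

Fefferman, C., Israel, A., and Luli, G. K. (2014). Sobolev extension by linear operators. *J. Amer. Math. Soc.*, 27:69–145.

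Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49:3153–3180.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J., and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.*, 8:926–958.

Khare, A. (2021). Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.*, 149:5049–5063.

Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory*, 41:1028–1039.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15:93–115.

Narcowich, F. J. and Ward, J. D. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory*, 64:69–94.

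Narcowich, F. J., Ward, J. D., and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24:175–186.

Oppenheim, A. (1930). Inequalities connected with definite Hermitian forms. *J. London Math. Soc.*, 5:114–119.

Sun, Z. and Ling, L. (2025). Inverse inequalities for kernel-based approximation on bounded domains and Riemannian manifolds. arXiv:2508.05376.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.*, 368:107140.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.

Wenzel, T., Santin, G., and Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.*, 57:45–74.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437.
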